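\documentclass[prb,preprint]{revtex4-1}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Apportioning Seats to Families and Runs of Families of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hyman and Tideman call the states whose quotas share an integer part a ``family.'' For divisor-method quotas they gave two methods that avoid the Alabama paradox. One rounds the quota of each family, and the other is unbiased for one specified population distribution. Under the first, the errors of a ``run'' of consecutive families can add up to order $n$ seats among $n$ states, or order $\sqrt t$ when the quotas total $t$. We construct a single lottery that avoids the paradox, rounds every family quota up or down, is unbiased for every population distribution, and keeps every run within $O(\log^{3/2}t)$ seats of its quota. We then avoid the paradox with standard quotas, at all House sizes, in three ways. A lottery rounds every family quota without bias. A deterministic method keeps every run within $O(\log n)$ seats, which is the optimal order. Another keeps every family within a constant and every run within $O(\log^2n)$. All of these methods keep every state within quota. They are not immune to the New States paradox.
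\end{abstract}

\maketitle

\section{Introduction}
Each census obliges the United States to turn fractional entitlements into whole seats, and the oldest complaint about any way of doing so is that it favors the small states or the large ones. Hyman and Tideman \cite{HT} proposed to judge this complaint on families of states. They proved that Webster's rounding, applied to families, avoids the Alabama paradox. They also found, for a given population distribution, rounding marks that are correct on average for every family.

Their results have three limitations. The two guarantees belong to different methods, and the second requires knowing the distribution. Both are stated for a fixed divisor, although it is the size of the House that is fixed in practice. Finally, ``the small states'' make up many families, and half-seat errors in these families can all point the same way. We address all three limitations, and we determine the order of the least worst-case size bias that is compatible with avoiding the Alabama paradox.

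In sections \ref{history} and \ref{results} we review earlier work and state our theorems. In sections \ref{columns}--\ref{house} we represent families by columns and construct the unbiased lotteries. In sections \ref{windows}--\ref{bounded} we prove a stability lemma for assigning seats to House sizes, which is our main tool, and derive the deterministic methods from it. In section \ref{limits} we prove the lower bound and explain which properties of the methods in \cite{HT} have to be given up.

\section{A Brief History of Monotone Rounding.}\label{history}
Balinski and Young \cite{BY} showed that the Alabama paradox can be avoided with every state within quota. Tijdeman \cite{Tij} treated shares that vary over time, and Steiner and Yeomans \cite{SY} expressed such problems as matchings with time windows. Grimmett \cite{Gri} proposed apportionment by lottery. G\"olz, Peters, and Procaccia \cite{GPP} found a lottery that avoids the paradox, stays within quota, and is exact in expectation, and Cembrano et al.\ \cite{Cem} described all such lotteries. These guarantees concern single states. Schmidt-Kraepelin, Suksompong, and Wijaya \cite{SSW} treat a fixed hierarchy of groups, for which they avoid the paradox with either upper or lower quota. Families are not fixed groups, since their membership changes as the House grows.

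Errors over runs belong to discrepancy theory, where Schmidt's logarithmic lower bound \cite{Sch} is classical. Section \ref{divisor} combines Beck's repeated halving \cite{Beck} with Nikolov's argument \cite{Nik} for Tusn\'ady's problem, which Wei \cite{Wei} has shown to be sharp in the plane. The closest precedent for section \ref{windows} is the work of Maga \cite{Maga}, who recursively rounds a doubly stochastic matrix to a permutation matrix with logarithmic error in all prefix sums. His theorem does not restrict the positions of the ones. To keep states within quota we must confine each one to a window, and our stability lemma makes this possible.

\section{Families and Runs.}\label{results}
There are $n\ge2$ states, with populations $v_1\ge\dots\ge v_n>0$, total $v_T$, and shares $w_i=v_i/v_T$. At ``time'' $t$ the quota of state $i$ is $q_i=tw_i$. The $f$ family consists of the $N_f$ states with $\lfloor q_i\rfloor=f$. Its total quota is $Q_f$ and its total number of seats is $S_f$. A \emph{run} is the union of the families $f,f+1,\dots,g$, for some $f\le g$. The \emph{error} of a set of states is the absolute difference between its seats and its quota.

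A \emph{schedule} specifies the seats $s_i(t)$ at all times. With \emph{divisor-method quotas}, as in \cite{HT}, $t=v_T/D$ for an arbitrary divisor $D>0$. With \emph{standard quotas}, $t$ is a positive integer $H$ and exactly $H$ seats must be awarded. A schedule is \emph{proper} if
\begin{itemize}
\item each $s_i(t)$ is nondecreasing, so that there is no Alabama paradox;
\item $\lfloor q_i\rfloor\le s_i\le\lceil q_i\rceil$ at all times; and
\item $s_1\ge\dots\ge s_n$ at all times.
\end{itemize}
It is \emph{within family quota} if $\lfloor Q_f\rfloor\le S_f\le\lceil Q_f\rceil$ for all $f$ at all times. A \emph{lottery} draws an entire schedule at random. It is \emph{unbiased} if $\langle S_f\rangle=Q_f$ for all $f$ at all times, where the average is over the draw alone. Throughout, $C$ denotes an absolute constant, not always the same one.

\begin{theorem}\label{T1}
With divisor-method quotas, for any populations, there is an unbiased lottery in which every outcome is proper, is within family quota, and gives every run an error of at most $C\log^{3/2}(t+2)$ at every time $t$.
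\end{theorem}

\begin{theorem}\label{T2}
With standard quotas, for any populations, each of the following exists.
\begin{enumerate}
\item[(a)] An unbiased lottery in which every outcome is proper and within family quota.
\item[(b)] A proper schedule in which, for every $H$, every run has error at most $26\log_2(2\min\{n,H\})$.
\item[(c)] A proper schedule in which, for every $H$, every family has error at most $30$ and every run has error at most $C\log^2n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
There is a constant $c>0$ such that for every sufficiently large $n$ there are populations with the following property. With either kind of quota, every nondecreasing schedule gives some run an error of at least $c\log n$ at some integer time $t\le5n^2$.
\end{theorem}

Averaging over populations shows that the lotteries are unbiased in the sense of \cite{HT} for all distributions at once, including those with dependent populations. They are also impartial in distribution, because the law of $S_f$ is determined by $Q_f$.

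For comparison, let $n$ be even and take the quotas $j+\frac12+\epsilon$ for $1\le j\le n/2$ and $j+\frac12-\epsilon$ for $n/2<j\le n$. They total $H=n(n+2)/2$. Webster for families awards exactly $H$ seats, but the smaller half of the states receives almost $n/4\approx\sqrt{H/8}$ seats too many.

\section{The Columns of an Apportionment.}\label{columns}
Draw the quotas as horizontal bars starting from a common line, and cut them vertically at the integers. With $\kappa(u)=\min\{1,\max\{0,u\}\}$, the total length in column $f\ge0$ is
\[
X_f(t)=\sum_i\kappa(tw_i-f).
\]
Unlike $Q_f$, this is a continuous nondecreasing function of $t$, and $\sum_fX_f=t$. For example, the quotas $2.6,1.7,1.4,0.3$ have columns $3.3,2.1,0.6$. Rounding the columns to $3,2,1$ and reading off the rows gives the states $3,2,1,0$ seats.

\begin{lemma}\label{col}
Let $Y_f(t)\in\{\lfloor X_f(t)\rfloor,\lceil X_f(t)\rceil\}$ be nondecreasing in $t$ for every $f$. Then $s_i=\#\{f:Y_f\ge i\}$ is a proper schedule, and $S_f-Q_f=Y_f-X_f$ for every $f$.
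\end{lemma}

\begin{proof}
Let $k_f$ be the number of states with $q_i\ge f$. Then
\begin{equation}\label{XQ}
X_f=k_{f+1}+Q_f-fN_f,
\end{equation}
and both $X_f$ and $Y_f$ lie in $[k_{f+1},k_f]$. A state $i$ of the $f$ family has $k_{f+1}<i\le k_f$. Hence $Y_g\ge i$ for $g<f$ and $Y_g<i$ for $g>f$. So $s_i$ is $f+1$ if $i\le Y_f$, and $f$ otherwise. If $q_i=f$, then $X_f\le i-1$ and $s_i=f$. Thus every state is within quota, and $S_f=fN_f+Y_f-k_{f+1}$, which with Eq.~(\ref{XQ}) gives the identity. Monotonicity in $t$ and in $i$ is immediate.
\end{proof}

Webster for families is the choice $Y_f=\lfloor X_f+\frac12\rfloor$. To make other choices we divide the columns into unit \emph{cells} $(f,k)$, $k\ge1$. At time $t$ the filled fraction of a cell is
\[
\phi_{f,k}(t)=\kappa\bigl(X_f(t)-k+1\bigr).
\]
We have $\sum_k\phi_{f,k}=X_f$, and each column has at most one partly filled cell.

\section{Unbiased Apportionment with Divisor-Method Quotas.}\label{divisor}
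We give each cell a random rounding mark and correlate the marks so that their errors cancel. We use the following theorem of Banaszczyk \cite{Ban} (see \cite{Nik}, Lemma 9). If $u_1,\dots,u_M$ have Euclidean norm at most $1$, and $K$ is a symmetric convex body of standard Gaussian measure at least $1-1/(2M)$, then there are signs $\epsilon_i$ for which every partial sum $\sum_{i\le j}\epsilon_iu_i$ lies in $5K$.

It follows, as in \cite{Nik}, that for indicator functions $\psi_1,\dots,\psi_M$ of $M\ge2$ intervals there are signs with
\begin{equation}\label{signs}
\Bigl|\sum_{i\le j}\epsilon_i\psi_i(t)\Bigr|\le C\log^{3/2}M\quad\text{for all $j$ and $t$.}
\end{equation}
Indeed, the endpoints cut the line into at most $4M+1$ points and open intervals. Pad this list of pieces to length $2^d$, with $d=O(\log M)$. Each given interval is a disjoint union of at most $2d$ dyadic blocks of pieces. Let $u_i$ be the $0$--$1$ vector that lists these blocks, and let $b_t$ list the $d+1$ blocks containing $t$, so that $\psi_i(t)=u_i\cdot b_t$. By the Gaussian tail bound and a union bound, the conditions $|x\cdot b_t|\le C\log M$, intersected with a large ball, define a suitable $K$. Apply the theorem to the vectors $u_i/\sqrt{2d}$.

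\begin{lemma}\label{marks}
Let $\phi_1,\dots,\phi_N$, $N\ge2$, be continuous nondecreasing functions with values in $[0,1]$. There are random marks $\theta_c$, each uniform on $(0,1)$, such that in every outcome
\[
\Bigl|\sum_{c\le j}\bigl(\mathbf 1[\theta_c\le\phi_c(t)]-\phi_c(t)\bigr)\Bigr|\le C\log^{3/2}N\quad\text{for all $j$ and $t$.}
\]
\end{lemma}

\begin{proof}
Let $m=\lceil\log_2N\rceil$ and let $U$ be uniform on $(0,1)$. Give each $c$ the candidate marks $(a+U)/2^m$, $0\le a<2^m$. Its \emph{score} at time $t$ is the fraction of its current candidates that are at most $\phi_c(t)$. Initially the score is within $1/N$ of $\phi_c(t)$.

When each $c$ has $2^l$ candidates, $l\ge1$, group them into consecutive pairs $\theta<\theta'$. For each pair, $\psi(t)=\mathbf 1[\theta\le\phi_c(t)<\theta']$ is the indicator of an interval. List the pairs, of which there are at most $N^2$, in order of $c$. Choose signs as in Eq.~(\ref{signs}) and multiply them all by one new fair random sign. Keep $\theta$ from each positive pair and $\theta'$ from each negative pair.

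The score of $c$ changes by $2^{-l}\sum\epsilon\psi(t)$, summed over its pairs. Every partial sum of scores therefore changes by at most $C2^{-l}\log^{3/2}N$. Summing over $l=m,\dots,1$ gives the bound. At each step each candidate survives with conditional probability $\frac12$, so the last survivor is uniform on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put cell $(f,k)$ in group $j$ if $j\ge0$ is least with $\max\{f+1,k\}\le2^{2^j}$. Group $j$ has at most $2^{2^{j+1}}$ cells. Order each group by $f$, apply Lemma \ref{marks} to it, and set
\[
Y_f(t)=\#\{k:\theta_{f,k}\le\phi_{f,k}(t)\}.
\]
This is a nondecreasing rounding of $X_f$ with mean $X_f$. By Lemma \ref{col}, only the bound for runs remains.

The cells with $f<g$ form an initial segment of each group, so group $j$ contributes at most $C2^{3j/2}$ to $|\sum_{f<g}(Y_f-X_f)|$. If $\phi_{f,k}(t)>0$, then $f<t$ and $k-1<t$. So a group $j\ge1$ contributes nothing unless $2^{2^{j-1}}<t+1$. The contributions total at most $C\log^{3/2}(t+2)$, and the signed error of a run is the difference of two such sums.
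\end{proof}

If we always take the lexicographically first valid signs, the lottery depends measurably on the populations. As in \cite{HT}, a desired House size is reached by adjusting $D$. If several columns gain a seat at the same $D$, we award those seats in order of $f$. The intermediate apportionments are within family quota, and the bound for runs at most doubles.

\section{Unbiased Apportionment at Every House Size.}\label{house}
For standard quotas we apply the cumulative rounding idea of \cite{GPP} to columns.

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Let $\Omega$ be the compact space of sequences $Y(1)\le Y(2)\le\cdots$ of nonnegative integer vectors with $\sum_fY_f(H)=H$ and $Y_f(H)=0$ for $f\ge H$. By Lemma \ref{col} it suffices to find a law on $\Omega$ with
\begin{equation}\label{law}
\Pr[Y_f(H)\ge k]=\phi_{f,k}(H)\quad\text{for all }f,k,H,
\end{equation}
since this says that $Y_f(H)$ is a rounding of $X_f(H)$ with mean $X_f(H)$.

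First let the shares be rational, and choose $T$ so that every $Tw_i$ is an integer. At time $T$ exactly $T$ cells are full and the others are empty. The numbers $\phi_{f,k}(h)-\phi_{f,k}(h-1)$, for these cells and $1\le h\le T$, form a doubly stochastic matrix. By the Birkhoff--von Neumann theorem, it is the mean of a random bijection from cells to House sizes. Let $Y_f(H)$ count the cells of column $f$ assigned to sizes at most $H$. A cell that is full at time $H$ is always counted, an empty cell never is, and a partly filled cell is counted with probability $\phi_{f,k}(H)$. This gives Eq.~(\ref{law}) for $H\le T$. Put all later seats in column $0$.

For arbitrary shares, take rational approximations with $T\to\infty$ and a weakly convergent subsequence of the laws. Equation (\ref{law}) holds in the limit, because its events are open and closed and its right side is continuous in the shares.
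\end{proof}

The same continuity shows that the pairs $(w,\text{law})$ satisfying Eq.~(\ref{law}) form a closed set. By the Kuratowski--Ryll-Nardzewski selection theorem, the schedule can be taken to be a Borel function of $w$ and one uniform random number $U$.

If the populations have a known joint density, no drawing is needed. Take $U$ to be the conditional distribution function of $v_T$ given $w$, evaluated at the observed $v_T$. This is uniform and independent of $w$. The result is a deterministic method, proper and within family quota, with $\langle S_f\rangle=\langle Q_f\rangle$ under that density for every $f$ and $H$. Like the unbiased methods of \cite{HT}, it need not be homogeneous.

\section{Moving Seats within Windows.}\label{windows}
Consider finitely many \emph{items}. Each item $c$ has a \emph{window} $W_c$, a nonempty interval of the \emph{slots} $1,\dots,T$. A \emph{placement} $x$ spreads one unit of mass for each item over its window. The \emph{profile} $x_A(t)$ of a set $A$ of items is its mass in slots $1,\dots,t$. Write $c\prec d$ if
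\[
\min W_d<\min W_c\quad\text{and}\quad\max W_c<\max W_d.
\]
Call $A$ \emph{closed} if $d\in A$ and $c\prec d$ imply $c\in A$.

The stability lemma says that a small feasible change in the total profile can be absorbed with a small change in all closed sets simultaneously.

\begin{lemma}\label{stable}
Let $x$ be a placement with total profile $F$. Let $G$ be the total profile of another placement, with $|F(t)-G(t)|\le\frac12$ for all $t$. Then there is a placement $x'$ with total profile $G$ such that $|x'_A(t)-x_A(t)|\le6$ for every closed set $A$ and every $t$.
\end{lemma}

\begin{proof}
Consider all ways of turning $x$ into a placement with total profile $G$, by sending mass $\pi(c,y,z)\ge0$ of item $c$ from $y\in W_c$ to $z\in W_c$. They form a nonempty compact set. Choose one that minimizes $\sum\pi(c,y,z)(z-y)^2$, and let $x'$ be the result. A \emph{move} is a triple of positive mass. It starts at $y$ and ends at $z$, and its \emph{segment} consists of the slots from $y$ to $z$ inclusive. Minimality has two consequences.

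(I) \emph{The slots can be ranked $1,\dots,T$ so that every move ends at the highest-ranked slot of its segment.} Draw an arrow from the end of each move to every other slot of its segment. Given a directed cycle, we could redirect the same small mass along each of its arrows. This preserves the mass in every slot, respects the windows, and shortens moves. So there is no cycle, and the ranking exists. The \emph{rank} of a move is the rank of its end.

(II) \emph{If $(c,y,z)$ and $(d,y',z')$ are moves, with $y$ and $z$ strictly between $y'$ and $z'$, then $z'\notin W_c$.} Otherwise we could exchange the ends of a small mass of each, since $z\in W_d$. The cost per unit would change by $2(y'-y)(z'-z)<0$.

Fix a closed set $A$ and $0<t<T$. A move \emph{crosses} rightward if $y\le t<z$, and leftward if $z\le t<y$. Then $x_A(t)-x'_A(t)$ is the rightward crossing mass of $A$ minus its leftward crossing mass. For $0\le\lambda\le T$, let $R(\lambda)$ and $L(\lambda)$ be the rightward and leftward crossing masses of all moves of rank at most $\lambda$.

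Let $p\le t$ and $q>t$ be the nearest slots of rank greater than $\lambda$, taking $p=0$ or $q=T+1$ if there is none. Let $J(\lambda)$ be the open interval $(p,q)$. By (I), a move of rank at most $\lambda$ that crosses, or whose segment meets $J(\lambda)$, lies inside $J(\lambda)$. No move of higher rank ends in $J(\lambda)$. Say that a move of higher rank \emph{leaks} from $J(\lambda)$ if it starts there, and let $\ell^-$ and $\ell^+$ be the masses leaking from $(p,t]$ and $(t,q)$. With $e=F-G$, conservation of mass in these two intervals gives
\[
R-L+\ell^-=e(t)-e(p),\qquad L-R+\ell^+=e(q-1)-e(t).
\]
Hence
\begin{equation}\label{leak}
|R(\lambda)-L(\lambda)|\le1,\qquad \ell^-+\ell^+\le1.
\end{equation}
A crossing move of rank greater than $\lambda$ that does not leak has $[p,q]$ in its segment. We say that it \emph{jumps} $J(\lambda)$.

If all crossing moves belong to $A$, Eq.~(\ref{leak}) with $\lambda=T$ finishes the proof. Otherwise let $\alpha$ be the least rank of a crossing move of an item outside $A$, and let $c$ be that item. Let $\beta$ be least such that $J(\alpha)$ is jumped in both directions by moves of rank at most $\beta$. If there is no such number, let $\beta=T$.

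We claim that the crossing moves of $A$ with rank above $\beta$ have mass at most $1$. This is trivial if $\beta=T$. Otherwise the two jumping moves end in $J(\beta)$, on opposite sides of $J(\alpha)$. By (II) neither end is in $W_c$. As $W_c$ is an interval meeting $J(\alpha)$, it lies inside $J(\beta)$. Any item $d$ with a move that jumps $J(\beta)$ therefore satisfies $c\prec d$, and so $d\notin A$. The moves in question must all leak from $J(\beta)$, and Eq.~(\ref{leak}) proves the claim.

It remains to bound the mass with ranks from $\alpha$ to $\beta$. Put $M=\max\{R,L\}$ and $m=\min\{R,L\}$, so that $M\le m+1$. Only one slot has rank $\lambda$, so at most one of $R$ and $L$ increases at $\lambda$. Hence $M(\lambda)\le M(\lambda-1)+1$, and in particular $M(\alpha)\le m(\alpha-1)+2$. If $\beta>\alpha$, then in one of the two directions all crossing moves with rank strictly between $\alpha$ and $\beta$ leak from $J(\alpha)$. This gives $m(\beta-1)\le M(\alpha)+1$, and so $M(\beta)\le M(\alpha)+3$. In every case
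\[
M(\beta)\le m(\alpha-1)+5.
\]
All crossing moves of rank below $\alpha$ belong to $A$. So the rightward and leftward crossing masses of $A$ both lie between $m(\alpha-1)$ and $M(\beta)+1$, and they differ by at most $6$.
\end{proof}

Now divide the items into rows $1,\dots,n$. The \emph{depth} of this arrangement is the largest $r\ge0$ for which there are a number $k$ and a chain
\begin{equation}\label{chain}
b_1\prec a_1\prec b_2\prec a_2\prec\dots\prec b_r\prec a_r
\end{equation}
with every $a_j$ in rows $1,\dots,k$ and every $b_j$ in later rows.

\begin{lemma}\label{round}
Suppose the depth is at most $r$, and let $x$ be a placement whose total profile is integer valued. Then there is a placement in which every row has an integer-valued profile, the total profile is unchanged, and, for every $k$, the profile of rows $1,\dots,k$ differs from that of $x$ by at most $(24r+13)\log_2(2k)$.
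\end{lemma}

\begin{proof}
Within any subcollection of the items, let $A$ consist of those in rows $1,\dots,k$. Define the level of an item as the greatest number of items in a chain that ends at it, begins outside $A$, and alternates between the complement of $A$ and $A$. The level is $0$ if there is no such chain. Levels are nondecreasing along $\prec$, so the set $D_j$ of items with level at most $j$ is closed. The members of $A$ are the items of even level, and their levels are at most $2r$. Thus
\[
\mathbf 1_A=\mathbf 1_{D_0}+\sum_{j=1}^r(\mathbf 1_{D_{2j}}-\mathbf 1_{D_{2j-1}}).
\]
An application of Lemma \ref{stable} to the subcollection therefore changes the profile of $A$ by at most $6(2r+1)$.

Next, a function $G$ with $G(0)=0$ and $G(T)=|B|$ is the profile of some placement of a set $B$ if and only if
\begin{equation}\label{hall}
G(b)-G(a)\ge h_B(a,b):=\#\{c\in B:W_c\subseteq(a,b]\}\quad\text{for all }a<b.
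\end{equation}
This is the fractional form of Hall's theorem. Intervals suffice because any union of windows splits into maximal intervals, and each of the windows lies in one of them.

Suppose that a block of consecutive rows has an integer-valued profile $G$ in the current placement $x$. Cut it into an earlier part $B$ and a later part $B'$. Every increment $x_B(b)-x_B(a)$ lies between the integers $h_B(a,b)$ and $G(b)-G(a)-h_{B'}(a,b)$. The increments of $G_B=\lfloor x_B+\frac12\rfloor$ then obey the same bounds. By Eq.~(\ref{hall}), $G_B$ and $G-G_B$ are feasible profiles for $B$ and $B'$. Realize them by applying Lemma \ref{stable} to each part. The profile of rows $1,\dots,k$ changes by at most $6(2r+1)+\frac12$, and it changes only if rows $k$ and $k+1$ both belong to the block.

Start with a single block. Cut after rows $1,2,4,\dots$ in turn, and then repeatedly bisect the blocks until each is one row. If $2^j\le k<2^{j+1}$, the profile of rows $1,\dots,k$ is affected by at most $j+2$ cuts of the first kind and $j$ of the second. Since $2j+2\le2\log_2(2k)$, the bound follows.
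\end{proof}

\section{Logarithmic Error for Runs.}\label{logarithmic}
Two reductions apply to both parts (b) and (c) of Theorem \ref{T2}.

First, we may ignore the requirement $s_1\ge\dots\ge s_n$ and sort the seats afterwards. Sorting preserves monotonicity in $H$. States of the $f$ family have $f$ or $f+1$ seats, so sorting only passes each family's extra seats to its largest members. This preserves state quotas and every $S_f$.

Second, it suffices to treat rational shares and $H\le T$, where every $Tw_i$ is an integer. Given arbitrary shares $w$, approximate them by ordered rational shares that agree with $w$ in its rational coordinates. This is possible because rational points are dense in a rational polytope. Let $T\to\infty$, and pass to a subsequence along which each $s(H)$ is eventually constant. For fixed $H$ the floors and ceilings of the quotas eventually agree with those for $w$, so all our bounds hold in the limit.

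Row $i$ now consists of the items $(i,f)$, $0\le f<Tw_i$, where $(i,f)$ stands for seat number $f+1$ of state $i$. Its \emph{natural interval} is $[f/w_i,(f+1)/w_i]$. We will assign each item a subinterval $[a,b]$ of its natural interval, with $a<b$, and give it the window $\{\lfloor a\rfloor+1,\dots,\lceil b\rceil\}$. If $c\prec d$, the interval assigned to $c$ lies in the interior of the one assigned to $d$.

In any placement, an item's profile at $H$ is $0$ if $H\le a$ and $1$ if $H\ge b$. Hence the profile $s_i(H)$ of row $i$ is nondecreasing and lies between $\lfloor q_i\rfloor$ and $\lceil q_i\rceil$. Also, the items $(i,f)$ with a given $f$ have total profile $k_{f+1}+S_f-fN_f$. By Eq.~(\ref{XQ}),
\begin{equation}\label{fam}
S_f-Q_f=\sum_ix_{(i,f)}(H)-X_f(H).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Assign every item its natural interval, and start from the placement $x_{(i,f)}(H)=\kappa(Hw_i-f)$. Row $i$ has profile $Hw_i$, and the total profile is $H$. The intervals of row $i$ have length $1/w_i$, which is nondecreasing in $i$, so the depth is $0$. Lemma \ref{round} gives integers $s_i(H)$ that total $H$, with error at most $13\log_2(2k)$ for the $k$ largest states.

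The run of families $f,\dots,g$ consists of the states $i$ with $k_{g+1}<i\le k_f$. The error of the $k$ largest states vanishes for $k=0$ and for $k=k_0=n$. For $f\ge1$ we have $k_f\le\min\{n,H\}$. The bound follows.
\end{proof}

\section{Bounded Error for Families.}\label{bounded}
To control single families we shorten the intervals. We move their endpoints to dyadic grids, which keeps the depth small.

\begin{proof}[Proof of Theorem \ref{T2}(c)]
Fix $f$. Both endpoints of the natural interval of $(i,f)$ are nondecreasing in $i$. Divide these items into \emph{cohorts} as follows. Take the first unassigned item, together with all unassigned items whose natural intervals begin strictly before its own ends, and repeat. The natural intervals of a cohort share an interior point. Any time is interior to natural intervals from at most two cohorts, because those of cohort $j$ end no later than those of cohort $j+2$ begin. For $f=0$ there is only one cohort.

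Number the members of a cohort $1,\dots,m$, with natural intervals $[\rho_k,\delta_k]$. Let $Z(t)$ be the sum of $\kappa(tw_i-f)$ over the cohort. On $[\rho_1,\delta_m]$ it increases strictly from $0$ to $m$, with a slope that is first nondecreasing and then nonincreasing. Let $\tau_k$ be the point of this interval at which $Z=k$. The \emph{core} of member $k$ is $[\tau_{k-1},\tau_k]$. It lies in $[\rho_k,\delta_k]$, because $Z(\rho_k)\le k-1$ and $Z(\delta_k)\ge k$. By the shape of the slope, no core is longer than both of two neighboring cores.

Give member $k$ the initial profile $\kappa(Z(H)-k+1)$. The total profile of all items is then $H$, and by Eq.~(\ref{fam}) every family initially has error zero. The assigned intervals, which contain the cores, are chosen as follows.
\begin{itemize}
\item If $f=0$, a member is assigned its core.
\item If $f\ge1$, and $Z(\rho_k)>k-2$ or $Z(\delta_k)<k+1$, member $k$ is \emph{exceptional}. It is assigned its natural interval.
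\item Any other member is \emph{ordinary}. It has $2\le k\le m-1$ and $[\tau_{k-2},\tau_{k+1}]\subseteq[\rho_k,\delta_k]$. Let $\gamma$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding the length of its core. Extend the core into the longer neighboring core as far as the first multiple of $\gamma$. The assigned interval has length in $[\gamma,3\gamma)$, and one of its endpoints is a multiple of $\gamma$.
\end{itemize}

\emph{Families.} Let $f\ge1$ and $\lambda=\delta_1-\rho_1$. Since $(f+1)/f\le2$, the natural intervals of the cohort have lengths in $[\lambda,2\lambda)$. Their left ends lie in an interval of length $\lambda$, and their right ends in one of length $2\lambda$. If two earlier members begin within $\lambda/2$ of $\rho_k$, each contributes at most $\frac12$ to $Z(\rho_k)$, and so $Z(\rho_k)\le k-2$. Thus at most four members have $Z(\rho_k)>k-2$. Similarly, if two later members end within $\lambda/2$ of $\delta_k$, then $Z(\delta_k)\ge k+1$. Thus at most eight members have $Z(\delta_k)<k+1$.

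A time $H$ is therefore interior to the assigned intervals of at most twelve exceptional and three ordinary members of a cohort. Only such members can have different profiles at $H$ in different placements, and they come from at most two cohorts. For $f=0$ there is at most one such member. By Eq.~(\ref{fam}), \emph{every} placement gives every family an error of at most $30$.

\emph{Runs.} Consider a chain as in Eq.~(\ref{chain}), for the cut after row $k$. The cores with $f=0$ have disjoint interiors, so at most one of the $b_j$ has $f=0$. The interval of $a_j$ has length at most $1/w_k$, and that of $b_j$ is shorter. The natural interval of $b_j$ has length at least $1/w_k$, so every $b_j$ with $f\ge1$ is ordinary.

If such a $b_j$ is in row $i$, the slope of $Z$ for its cohort is at most $n/\lambda\le2nw_i\le2nw_k$. Its core has length at least $1/(2nw_k)$, so its $\gamma$ lies between $1/(4nw_k)$ and $1/w_k$. This allows at most $\log_2(8n)$ values of $\gamma$. Each value occurs at most three times, because strictly nested intervals have distinct endpoints, and an interval shorter than $3\gamma$ contains at most three multiples of $\gamma$.

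The depth is therefore at most $1+3\log_2(8n)$. Every run initially has error zero, so after Lemma \ref{round} is applied it has error at most $C\log^2n$.
\end{proof}

\section{The Limits of Impartiality.}\label{limits}
Schmidt's theorem \cite{Sch} states that there is a constant $c_0>0$ such that, for any $x_1,\dots,x_n\in[0,1)$, some $N\le n$ and $u\in(0,1]$ satisfy
\[
\bigl|\#\{j\le N:x_j<u\}-Nu\bigr|\ge c_0\log n.
\]
Our lower bound is a direct application.

\begin{proof}[Proof of Theorem \ref{T3}]
Take the populations $2n,2n-1,\dots,n+1$, with total $P$. Every share is at most $2/n$, and $P+3n\le5n^2$. For $t\ge P$ the states are in different families, so each set $\{1,\dots,k\}$ is a run. Suppose that all runs have error at most $\Delta$ at the integer times from $P$ to $P+3n$. We may assume $\Delta\le n$.

Put $u_k=w_1+\dots+w_k$. Between times $P$ and $t$, states $1,\dots,k$ gain $(t-P)u_k$ seats, to within $2\Delta$. In particular at least $n$ seats are gained in all. List them in order of award, breaking ties arbitrarily, and put $x_j=u_{i-1}$ if the $j$th goes to state $i$.

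Given $N\le n$, let $t$ be the first integer time by which at least $N$ seats have been gained. One step adds at most $1+2\Delta$ seats, so at most $N+2\Delta$ have been gained, and $|N-(t-P)|\le4\Delta$. The number of the first $N$ seats that go to states $1,\dots,k$ is therefore within $8\Delta$ of $Nu_k$. For $u_{k-1}<u\le u_k$ this number is $\#\{j\le N:x_j<u\}$, and $N(u_k-u)\le2$. Hence $8\Delta+2\ge c_0\log n$.
\end{proof}

Our lotteries give up three properties of the methods in \cite{HT}, and each loss is forced.

The first is an error of at most $\frac12$ for every family. Apart from ties this determines Webster for families, so the example of section \ref{results} applies.

The second is that families of equal population receive equal numbers of seats in every outcome. Let $Q=m^2+\frac12$, and for each $j=1,\dots,m$ take $j$ states with quota $Q/j$. These form $m$ different families, each with quota $Q$. If they all receive the same number of seats, the run of all states has error at least $m/2\ge\sqrt n/2$, at time $t=mQ$. For even $m$ this time is an integer, so the requirement cannot be met with standard quotas at all.

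The third is immunity to the New States paradox, under which a state's seats at a given $D$ do not depend on which other states are present. Among three states with quota $\frac32$, each within quota, two receive the same number of seats. Those two alone form a family with quota $3$ and an even number of seats, which is outside family quota.

\section{Conclusion.}
Rounding columns lets one lottery keep every family within quota, avoid the Alabama paradox, and be unbiased for every population distribution. With divisor-method quotas this can be done with an error of $O(\log^{3/2}t)$ for runs. It can also be done with standard quotas, though we prove no such bound for runs in that case. Among all methods that avoid the paradox, the least worst-case error for runs is of order $\log n$, and this order is attained with standard quotas and every state within quota.

Our constants are not optimized, and the logarithmic bounds give no useful guarantee for fifty states. We do not know whether the exponent $3/2$ in Theorem \ref{T1} can be lowered to $1$, or whether one lottery can satisfy both parts (a) and (b) of Theorem \ref{T2}.

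\end{document}
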